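# On the Computational Power of Transformers under Analog Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers and recurrent networks are both Turing-complete when their arithmetic is exact. Recurrent networks lose this power under any amount of Gaussian noise, and can then no longer recognize all regular languages. We ask whether Transformers lose it too, and prove that they do not. We add Gaussian noise of fixed variance to the output of every decoder block and clip the result to $[-1,1]$. At any noise level, a one-layer decoder can still simulate any Turing machine with arbitrarily small error probability. With softmax attention, such networks recognize exactly the limit-computable languages, and exactly the decidable ones if they must answer by a computable deadline. The simulation takes exponentially many steps, and we prove that this is unavoidable up to a polynomial in the exponent. We also show that decoder self-attention, which can be removed in exact arithmetic, is necessary under noise.

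## 1 Introduction

Bhattamishra et al. (2020) proved that Transformers are Turing-complete by making them simulate recurrent networks (RNNs). Both of their constructions switch off the decoder's self-attention and pass the RNN state along the residual connections. They conclude that the two architectures recognize the same languages, so that differences between them must come from learning.

This equivalence is inherited from the RNN construction of Siegelmann and Sontag (1992), which is very fragile. Maass and Sontag (1999) showed that an RNN with bounded activations and Gaussian noise recognizes only *definite* languages, in which membership depends on a bounded number of final symbols. It is natural to ask whether the equivalence survives noise. Does a noisy Transformer collapse along with the RNN it simulates?

There are good reasons to expect that it does. Every vector it writes is wrong with constant probability, and so is every value it reads. Its activations are bounded, so it cannot outgrow the noise. It has no reliable positions with which to address its past outputs. Nevertheless, it does not collapse. Our contributions are the following.

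- We prove that Transformers with noisy, bounded decoders simulate all Turing machines, at every noise level. This separates them from RNNs.
- For softmax attention, we determine exactly which languages they recognize.
- We prove that the slowdown must be exponential. Already the language $\{xx\}$ requires $\exp(n^{\Omega(1)})$ steps.
- We show that without decoder self-attention, all but a constant number of decoding steps are useless.

## 2 Related Work

**Computation under noise** goes back to von Neumann (1956), who gained reliability by replicating components. A fixed amount of replication leaves a fixed error rate, which an unbounded computation cannot tolerate. Maass and Orponen (1998) showed that noisy bounded analog systems recognize at most the regular languages, and Maass and Sontag (1999) sharpened this for Gaussian noise. These are the results closest to ours. Cummings et al. (2016) obtained the limit-computable languages as the power of a different stochastic model, chemical reaction networks.

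**Turing-completeness of Transformers** was first proved by Pérez et al. (2019). Later results cover discrete chain of thought (Merrill and Sabharwal, 2024), constant bit-size (Li and Wang, 2025), softmax attention (Jiang et al., 2025), and softmax attention with vector feedback (Yin and Gao, 2026). All of them assume reliable arithmetic, whether exact, deterministically rounded, or of growing precision. Haris et al. (2026) study how input noise propagates through a forward pass. We know of no earlier universality result for Transformers with persistent internal noise.

**Techniques.** We use the ODE method of stochastic approximation (Benaïm, 1999) and the encoding of Turing machines by piecewise affine maps (Moore, 1990; Siegelmann and Sontag, 1992). Storing data in tiny signals, on which a sigmoid acts almost linearly, is an idea of Kilian and Siegelmann (1996). Our clock is a heteroclinic cycle (Guckenheimer and Holmes, 1988; Ashwin and Postlethwaite, 2013). The lower bounds use polynomial approximation of attention (Alman and Song, 2023) and a communication argument in the style of Sanford et al. (2023).

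## 3 Definitions and Preliminaries

Inputs are words $w\in\{0,1\}^n$. For a language $L$, write $L(w)=1$ if $w\in L$ and $L(w)=-1$ otherwise. Fix a rational noise level $\sigma>0$. Let $\operatorname{sat}$ clip each coordinate to $[-1,1]$, and put
$$\mathcal N(\mathbf v)=\operatorname{sat}(\mathbf v+\boldsymbol\xi),\qquad \boldsymbol\xi\sim N(0,\sigma^2I).$$
Each application of $\mathcal N$ uses independent noise.

### 3.1 RNNs

A noisy RNN has the recurrence $\mathbf h_t=\mathcal N(W_h\mathbf h_{t-1}+W_x\mathbf x_t+\mathbf b)$, where $\mathbf x_t$ is the exact embedding of the $t$-th symbol.

**Theorem 3.1** (Maass and Sontag, 1999). *If the final state of a noisy RNN classifies every word correctly with probability at least $1-\varepsilon$, where $\varepsilon<1/2$, then the language is definite.*

### 3.2 Transformer Architecture

We follow the formalization of Pérez et al. (2019) and Bhattamishra et al. (2020). Vectors have dimension $d$, and weights are rational. The maps $Q,K,V$ are affine, and $O$ is a feedforward network (FFN) with saturated linear activations. The attention $\operatorname{Att}(\mathbf q,\mathbf K,\mathbf V)$ averages the values, with weights obtained from the scores $\langle\mathbf q,\mathbf k_i\rangle$ by softmax or hardmax. Hardmax splits the weight equally among ties.

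**Transformer encoder.** The symbols of $\#w\$$ occupy positions $0,\dots,n+1$. Each embedding is added to a positional encoding $\operatorname{pos}(i)$, which is bounded, rational, and computable in time polynomial in $i$. An ordinary noise-free encoder turns these vectors into keys and values $(\mathbf K^e,\mathbf V^e)$.

**Noisy decoder.** With $\mathbf Y_t=(\mathbf y_0,\dots,\mathbf y_t)$, a layer computes
$$
\begin{aligned}
\mathbf p_t&=\mathcal N\big(\operatorname{Att}(Q(\mathbf y_t),K(\mathbf Y_t),V(\mathbf Y_t))+\mathbf y_t\big),\\
\mathbf a_t&=\mathcal N\big(\operatorname{Att}(\mathbf p_t,\mathbf K^e,\mathbf V^e)+\mathbf p_t\big),\\
\mathbf z_t&=\mathcal N\big(O(\mathbf a_t)+\mathbf a_t\big).
\end{aligned}
$$
Layers are composed as usual, and the last layer's $\mathbf z_t$ is fed back as $\mathbf y_{t+1}$. The first vector is $\mathbf y_0=\mathcal N(\mathbf y_{\rm seed})$. A vector keeps the noise with which it was written. The decoder receives no positional encoding.

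**Recognition.** The answer $o_t$ is a fixed linear function of $\mathbf y_t$. A noisy Transformer *recognizes $L$ with error $\varepsilon<1/2$* if for every $w$ there is a $t_w$ such that
$$\Pr[\,L(w)\,o_t\ge 1/2\,]\ge1-\varepsilon\qquad\text{for all }t\ge t_w.$$
It has *deadline* $D$ if one can take $t_w\le D(|w|)$.

A *guessing machine* is a deterministic multitape Turing machine that maintains a guess in $\{\pm1\}$. It *settles* on a value once its guess never changes again. A language is *limit-computable* if some guessing machine settles on $L(w)$ for every $w$. These are the $\Delta_2^0$ languages (Shoenfield, 1959), and they include all recursively enumerable languages.

**Remark 1.** We cannot accept upon first entering a halting set. The noise almost surely drives $\mathbf y_t$ into every nonempty open subset of the cube.

**Remark 2.** The encoder output plays the role of the exact input symbols in Theorem 3.1. Some reliable copy of the input is needed: if the embeddings were perturbed once and for all, each bit would be erased with constant probability, and even parity would be lost. The encoder in our construction only applies one FFN to each position.

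## 4 Primary Results

### 4.1 Turing-Completeness Results

**Theorem 4.1.** *Fix any rational $\sigma>0$ and any $\varepsilon\in(0,1/2)$. Every limit-computable language is recognized with error $\varepsilon$ by a noisy Transformer with one encoder layer, one decoder layer and one head. If a guessing machine for the language settles within $T(n)$ steps, the deadline is*
$$2^{O(T(n)^2)+n^{O(1)}}.$$
*The same weights work for softmax and hardmax. The positional encoding is a single sinusoid.*

*Proof Sketch.* We set all attention scores to zero, so self-attention returns the mean of all past outputs. A linear image $\omega_t$ of this mean obeys
$$\omega_{t+1}=\omega_t+\frac{\Phi(\omega_t)-\omega_t+\text{centered noise}}{t+2}.$$
Here $\Phi$ is a network with one hidden layer, whose activation is the clipping function smoothed by the noise. On the time scale $\log t$, this is a continuous-time RNN whose perturbations decay exponentially.

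The smoothing leaves us no exact gates. We therefore store the machine's stacks as *ratios* between coordinates of a tiny vector. Multiplying this vector by an inexact scalar does not change the ratios. The vector is amplified until a clock variable fires. At that point a cubic term of $\Phi$ writes the next configuration into another tiny vector, and the process repeats. The signals shrink in every round, but the noise in the mean shrinks much faster.

The input reaches the decoder as two real numbers. The simulated machine recovers $w$ by comparing them with thresholds of its choice. Appendix C gives the full proof. ∎

The next two results limit what any softmax construction can do. Let $\mathrm{COPY}=\{xx:x\in\{0,1\}^*\}$, which is decidable in linear time.

**Theorem 4.2.** *A noisy softmax Transformer of dimension $d$ that recognizes $\mathrm{COPY}$ with deadline $D$ has $D(2n)\ge\exp(\Omega(n^{1/(d+1)}))$ for all large $n$.*

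**Theorem 4.3.** *For every noisy softmax Transformer, $\mathbb E[\operatorname{sat}(2o_t)]$ can be computed from $(w,t)$, to any fixed accuracy, in space $(n+\log t)^{O(1)}$.*

*Proof Sketch.* Over $t$ steps, the noise hides errors much smaller than $1/t$. To that accuracy, a bounded softmax head is determined by $O(\log^{d+1}t)$ bits about its keys and values. Applying this to the input gives Theorem 4.2, and applying it to the decoder's history gives Theorem 4.3. Appendix D gives the full proofs. ∎

**Corollary 4.4.** *Noisy softmax Transformers recognize exactly the limit-computable languages. With computable deadlines, they recognize exactly the decidable languages. With deadlines $2^{n^{O(1)}}$, they recognize every language in $\mathsf P$, and only languages in $\mathsf{PSPACE}$.*

*Proof.* Theorem 4.1 supplies the networks. Conversely, $L(w)\,\mathbb E[\operatorname{sat}(2o_t)]\ge1-2\varepsilon$ for $t\ge t_w$. Apply Theorem 4.3 at the deadline, or at $t=1,2,\dots$ if there is none. ∎

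The slowdown is therefore not only a cost of reading the input. Simulating exponential-time machines with polynomial overhead would imply $\mathsf{EXP}=\mathsf{PSPACE}$.

### 4.2 Analysis of Components

In exact arithmetic, the decoder's self-attention can be removed if its residual connection is kept (Bhattamishra et al., 2020). Under noise it cannot.

**Proposition 4.5.** *Suppose a noisy Transformer without decoder self-attention recognizes $L$ with error $\varepsilon$. Then it recognizes $L$ with any error $\varepsilon'\in(\varepsilon,1/2)$ by a constant deadline. With softmax attention, $L\in\mathsf P$ and $L\ne\mathrm{COPY}$.*

*Proof.* We use the Doeblin argument behind Theorem 3.1. For fixed $w$, the sequence $\mathbf y_t$ is a Markov chain. The argument of the last $\mathcal N$ in each step lies in a bounded set independent of $w$. Hence every transition law dominates $c$ times one fixed law, for some $c>0$ independent of $w$.

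The law of $\mathbf y_t$ is then within $(1-c)^t$ of a stationary law in total variation. That law gives the correct answer with probability at least $1-\varepsilon$. Any $t$ with $(1-c)^t\le\varepsilon'-\varepsilon$ is therefore a deadline.

With softmax and constant $t$, the quantity $\mathbb E[\operatorname{sat}(2o_t)]$ is a Gaussian integral of fixed dimension. Its integrand is computable in polynomial time and has a Lipschitz constant independent of $w$. A fixed grid approximates it, so $L\in\mathsf P$. Theorem 4.2 excludes $\mathrm{COPY}$. ∎

**Discussion.** Such a decoder is an RNN that may consult the exact input at every step. The separation is thus not caused by better access to the input. An RNN updates its state from a noisy copy of that state, so its errors accumulate. Self-attention recomputes the mean from the stored vectors, so an error in one reading affects later means only through a single term.

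## 5 Discussion and Final Remarks

**Take-Home Messages.** The computational equivalence of Transformers and RNNs does not survive noise. Noisy RNNs fall below the regular languages, while noisy Transformers remain universal at exponential cost. The component responsible is decoder self-attention, and uniform attention is enough.

Our construction concerns expressiveness. Its constants are enormous, and we report no experiments. It uses exact weights and independent noise whose law is known. Theorems 4.2 and 4.3 are proved only for softmax. We have not determined where between $\mathsf P$ and $\mathsf{PSPACE}$ the class with exponential deadlines lies.

## A Roadmap

Appendix B defines the activation created by the noise and an intermediate machine model. Section C.1 proves Theorem 4.1 from three lemmas, which are proved in Section C.2. Appendix D proves Theorems 4.2 and 4.3.

## B Definitions

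Constants hidden in $O(\cdot)$ never depend on the input or the step. We write $f\asymp g$ when $f/g$ lies between two positive constants. In estimates, $g\pm\eta$ denotes a scalar within $\eta$ of $g$.

### B.1 The Effective Activation

For independent $\xi_0,\dots,\xi_3\sim N(0,\sigma^2)$, let
$$U(\ell,X)=\operatorname{sat}\Big(\operatorname{sat}\big(\operatorname{sat}(\ell+\operatorname{sat}(\xi_0)+\xi_1)+X+\xi_2\big)+\xi_3\Big).$$
Put $\varphi(\ell)=\mathbb E\,U(\ell,0)$ and $\psi(X)=\mathbb E\,U(0,X)$.

Both are Gaussian convolutions of bounded functions, so they are analytic with bounded derivatives. They are odd by symmetry. Their first derivatives are positive, because $U$ is monotone and with positive probability no clipping occurs.

In particular, $\varphi$ is not a polynomial. Choose a rational $\gamma$ with $\varphi'''(\gamma)\varphi''''(\gamma)\neq0$. For a small enough rational $\gamma'>0$, the function
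$$\theta(\zeta)=\varphi'''(\gamma+\gamma'\zeta)/\varphi'''(\gamma)$$
maps $[-1,1]$ into $[1/2,3/2]$ and has nonzero derivative there. So $\Theta=\theta\circ\psi$ is monotone on $[-1,1]$, with $|\Theta'|$ bounded below.

The function $\Theta$ can be computed to $m$ bits in polynomial time. Indeed, split each expectation at the clipping points, and write each tail probability as $1/2$ minus an integral over a bounded interval. This leaves boundedly many nested integrals of Gaussian densities and their derivatives over bounded intervals. Replace the densities by Taylor polynomials of degree $O(m)$ and integrate exactly.

### B.2 Affine Programs

An *affine program* acts on a vector of registers $x\in\mathbb R^h$, starting from a rational $x_0$. It has $N\ge4$ stages, indexed modulo $N$, and two real parameters $\theta_0,\theta_1$.

Stage $i$ has two rational affine maps $A_i^\pm$ and a test $Q_i$. A test is either a rational polynomial of degree at most two, or a parameter minus a register.

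Given $\beta>1$, an *approximate run* is a sequence of vectors $x_k$ and signs $b_k$ with $b_0=+$ and
$$|x_k-A_k^{b_{k-1}}(x_{k-1})|\le\beta^{-2k},\qquad b_k=\operatorname{sign}Q_k(x_{k-1}).$$
Thus each test selects the map used at the next stage.

## C Completeness of Noisy Transformers

### C.1 Proof of Theorem 4.1

Let $\mathcal M$ be a guessing machine for $L$.

**Construction of the encoder.** Let $\cos\alpha=3/5$, and put $\operatorname{pos}(i)=\cos(i\alpha)$ in one coordinate. Symbols are embedded one-hot in other coordinates. Set the encoder's attention values to zero.

For a bit $a$ and $y\in[0,1]$, the saturated linear activation maps $y+a-1$ to $ay$. Taking $y=(1+\cos(i\alpha))/2$, the FFN can therefore compute $w_i\cos(i\alpha)$. The means over all positions of the indicator of $\#$ and of this product are
$$X_0=\frac1{n+2},\qquad X_1=\frac1{n+2}\sum_{i=1}^n w_i\cos(i\alpha).$$

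**Lemma C.1.** *There are an affine program, an integer $\beta\ge100$ and a constant $C$ with the following properties.*

1. *The maps $A_1^\pm$ are the identity, and $Q_1,Q_2$ do not involve the parameters.*
2. *With parameters $\theta_j=\Theta(X_j)$, every approximate run up to step $k$ satisfies $|x_k|\le C$ and $|Q_{k+1}(x_k)|\ge\beta^{-2(k+1)}$.*
3. *If $\mathcal M$ settles on $L(w)$ within $T$ steps, then $b_k=L(w)$ for all multiples $k$ of $N$ beyond some $k_*=O(T)+(n+2)^{O(1)}$.*

**The mean dynamics.** The state $\omega$ consists of an output variable $v$ and, for each stage $i$, a *clock* $c_i\in\mathbb R$ and two *carriers* $u_i^\pm\in\mathbb R^{h+2}$. Write $u_i=u_i^++u_i^-$. Two further variables $\zeta=(\zeta_0,\zeta_1)$ will approximate $\zeta^*=(\psi(X_0),\psi(X_1))$.

Let $\chi$ be $0$ up to $1/4$, be $1$ from $1/3$ on, and be linear in between. Define
$$
\begin{aligned}
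I_i&=\max\{\chi(|c_{i-1}|),\chi(2|c_i|)\}\,\big(1-\chi(|c_{i+1}|)\big),\\
G_i&=I_i\min\{1,\,2-2|c_i|\}-6(1-I_i),\\
H_i^\pm&=7\chi(\pm c_{i-1})-6.
\end{aligned}
$$
A clock is started by its predecessor, sustains itself, and is stopped by its successor. The sign of a clock decides which carrier of the next stage grows.

Let $B=2\beta^{2000}$. For $u=(u_\circ,u_x,u_r)\in\mathbb R\times\mathbb R^h\times\mathbb R$, define the homogeneous cubic maps
$$S_i(u)=u_\circ^3\,Q_i(u_x/u_\circ),\qquad P_i^\pm(u)=u_r^2\,\big(u_\circ,\;u_\circ A_i^\pm(u_x/u_\circ),\;u_r/B\big).$$
In $S_i$, the parameter $\theta_j$ is replaced by $\theta(\zeta_j)$. Fix $\eta=10^{-4}$ and $\lambda=10^{-6}$.

**Lemma C.2.** *There are a network $\Phi(\omega,\zeta)=W\varphi(A(\omega,\zeta))$, with $W$ a rational matrix and $A$ a rational affine map, and a constant $\kappa>0$, such that $F=(\Phi-\omega)/\lambda$ satisfies*
$$
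\begin{aligned}
F_{c_i}&=(G_i\pm\eta)\,c_i+\kappa S_i(u_{i-1})+O(|u_{i-1}|^5),\\
F_{u_i^b}&=(H_i^b\pm\eta)\,u_i^b+\kappa P_i^b(u_{i-1})+O(|u_i^b|^3+|u_{i-1}|^5),\\
F_v&=\operatorname{sat}\big(2v+4\chi(c_0)-4\chi(-c_0)\big)-v\pm\eta
\end{aligned}
$$
*for both signs $b$, whenever $\|\omega\|_\infty\le2$ and $\|\zeta\|_\infty\le1$.*

Put $h_t=\lambda/(t+2)$, and call $s(t)=\sum_{j<t}h_j$ the *slow time*. Then
$$\lambda\ln\tfrac{t+2}2\le s(t)\le\lambda\ln(t+1).\tag{1}$$
We study perturbed trajectories
$$\tilde\omega_{t+1}=\tilde\omega_t+h_t\big(F(\tilde\omega_t,\zeta_t)+e_t\big),\qquad \|\zeta_t\|_\infty\le1.\tag{2}$$

A state is a *$k$-checkpoint for $(b,b',x,r)$* if:

- $b\,c_{k-1}\in[1/2,5/4]$ and $|v|\le5/4$;
- $c_k=b'\nu$ and $u_k^b=\mu\,(1,x,r)$, where $r^6\le\nu\le r^4$ and $r^{2.01}\le\mu/\nu\le r^{1.99}$;
- every other clock and carrier has norm at most $r^4$.

**Lemma C.3.** *Let $r$ be sufficiently small, and put $R=\ln(1/r)$. Start (2) at any step from a $k$-checkpoint for $(b,b',x,r)$, where $|x|\le C$ and $|Q_{k+1}(x)|\ge r^{0.001}$. Suppose that $|e_t|\le r^{12}$, and that $|\zeta_t-\zeta^*|\le r^2$ if $Q_{k+1}$ involves a parameter.*

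*Then, after slow time between $4R$ and $9R$, the trajectory reaches a $(k+1)$-checkpoint for $(b',\operatorname{sign}Q_{k+1}(x),x',r')$, where*
$$|x'-A_{k+1}^{b'}(x)|\le r^{3/2},\qquad |r'-r/B|\le r^{3/2}.$$
*Throughout this round, $b\,c_{k-1}\ge-1/4$, $b'c_k>0$, and the other clocks have size at most $1/4$. Moreover, $b'c_k\ge1/2$ during the last $R-3$ units of slow time.*

Fix a small $r>0$. Let $\omega_{\rm in}$ be the state with
$$c_0=1,\qquad c_1=b_1r^5,\qquad u_1^+=r^7(1,x_0,r),$$
and all other variables zero, where $b_1=\operatorname{sign}Q_1(x_0)$. Every state close enough to $\omega_{\rm in}$ is a $1$-checkpoint for some $(+,b_1,x_1,r_1)$ with $|x_1-x_0|\le\beta^{-2}$ and $r/2\le r_1\le2r$.

**Construction of the decoder.** Take the hidden units of $\Phi$, together with two *input units* and one *seed unit*. The three new units have pre-activation zero. The input units have zero columns in $W$. The seed unit's column is a rational vector very close to $\omega_{\rm in}/\mathbb E[\operatorname{sat}(1+\xi_0)]$. Since $\varphi(0)=0$, these additions do not change $\Phi$.

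Decoder vectors have two blocks, each with $J$ coordinates per unit. The constant $J$ is chosen last. Let $\bar{\mathbf y}$ be the vector obtained from the first block of $\mathbf y$ by averaging each unit's $J$ coordinates. Define
$$\omega_t=\frac1{t+1}\sum_{j\le t}W\bar{\mathbf y}_j,$$
and let $\zeta_t$ be the input-unit components of $\frac1{t+1}\sum_{j\le t}\bar{\mathbf y}_j$. The weights are as follows.

- Set $Q=0$, so that self-attention is uniform. Choose the affine map $V$ so that its mean contains $J$ copies of $A(\omega_t,\zeta_t)$ in the second block. This map reads only the first block.
- Set $\mathbf K^e=0$. Choose $\mathbf V^e$ so that its mean is $X_j$ in the second-block coordinates of input unit $j$, and zero elsewhere.
- Let $O(\mathbf a)+\mathbf a$ move the second block into the first and put zero in the second. An FFN can compute any linear map on $[-1,1]^d$.
- Let $\mathbf y_{\rm seed}$ be $1$ on the seed unit's first-block coordinates and zero elsewhere. Let $o_t$ be the $v$-component of $W\bar{\mathbf y}_t$.

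All scores are zero, so softmax and hardmax agree.

The second block of $\mathbf y_t$ consists of clipped Gaussians that are independent of the first blocks of $\mathbf y_0,\dots,\mathbf y_t$. Conditionally on those first blocks, the first-block coordinates of $\mathbf y_{t+1}$ are independent. They have law $U(\ell,0)$ for a unit with pre-activation $\ell$, and law $U(0,X_j)$ for input unit $j$. Therefore
$$W\bar{\mathbf y}_{t+1}=\Phi(\omega_t,\zeta_t)+\Delta_{t+1},\qquad
\omega_{t+1}=\omega_t+h_tF(\omega_t,\zeta_t)+\frac{\Delta_{t+1}}{t+2},\tag{3}$$
where the $\Delta_t$ are martingale differences with $\mathbb E|\Delta_t|^2=O(1/J)$.

**Removing the noise.** Let $\rho_t=\sum_{j\ge t}\Delta_{j+1}/(j+2)$, which converges almost surely. Doob's inequality gives
$$\mathbb E\sup_{t+1\ge2^i}|\rho_t|^2=O(2^{-i}/J).$$
By Markov's inequality and a sum over $i$, for any $\delta>0$ we have
$$|\rho_t|\le\delta(t+1)^{-1/3}\quad\text{for all }t,\tag{4}$$
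except with probability $O(1/(J\delta^2))$.

Next, $(t+1)\zeta_t-t\zeta^*$ is a sum of $t+1$ independent centered vectors of variance $O(1/J)$. Kolmogorov's inequality on dyadic ranges gives
$$|\zeta_t-\zeta^*|\le3(t+1)^{-1/3}\quad\text{for all }t,\tag{5}$$
except with probability $O(1/J)$. Finally, $\omega_0$ has variance $O(1/J)$, and its mean is as close to $\omega_{\rm in}$ as we wish.

Put $\tilde\omega_t=\omega_t+\rho_t$. By (3), this sequence satisfies (2) with $e_t=F(\omega_t,\zeta_t)-F(\tilde\omega_t,\zeta_t)$. The map $F$ is globally Lipschitz. Choose $\delta$ small and then $J$ large. With probability at least $1-\varepsilon/2$, the bounds (4) and (5) hold, $\tilde\omega_0$ is a $1$-checkpoint as above, and
$$|e_t|\le r_1^{12}(t+1)^{-1/3}\quad\text{for all }t.$$
We work on this event.

**Running the program.** We apply Lemma C.3 repeatedly. We claim that the resulting checkpoints, with data $(b_{k-1},b_k,x_k,r_k)$, form an approximate run.

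Each round gives $r_k/(2B)\le r_{k+1}\le2r_k/B$. Since $r_1$ is small,
$$r_1^k\le r_k\le\beta^{-2000(k+1)}.$$
The upper bound and Lemma C.1 give the margin $|Q_{k+1}(x_k)|\ge r_k^{0.001}$. The upper bound also gives $r_k^{3/2}\le\beta^{-2(k+1)}$, which is the accuracy required of an approximate run.

It remains to check the perturbations. In round $1$ we have $|e_t|\le r_1^{12}$, and $Q_2$ involves no parameter. Round $k\ge2$ starts after slow time at least $4(k-1)\ln(1/r_1)$. By (1), during that round
$$(t+1)^{-1/3}\le r_1^{4(k-1)/(3\lambda)}\le r_k^{100}.$$
So the bounds on $e_t$ and $\zeta_t$ hold, and the induction continues forever.

**Reading the answer.** Let $k$ be the first multiple of $N$ beyond $k_*$, and put $b=L(w)$. In round $k$, we have $b\,c_0\ge1/2$ for a long stretch of slow time. During that stretch the drift of $bv$ is $1-bv\pm2\eta$, so $bv$ reaches $0.9$.

From then on $b\,c_0\ge-1/4$. While $bv\ge1/2$, the drift is therefore still $1-bv\pm2\eta$, so $bv\ge0.9$ forever. For small $\delta$, it follows that $b\,\Phi_v(\omega_t,\zeta_t)\ge0.8$ at all later steps.

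By (3), $b\,o_{t+1}\ge1/2$ unless $|\Delta_{t+1}|>0.3$. For large $J$, this exception has probability at most $\varepsilon/2$.

Round $j$ takes slow time $O(j)$, so round $k$ ends by slow time $O(k_*^2)$. By (1), this happens within $2^{O(k_*^2)}$ decoding steps. ∎

### C.2 Technical Lemmas

**Proof of Lemma C.1.**

*Recovering the input.* Consider a machine that can ask whether $\theta_j>q$, for a number $q\in[0,2)$ given by $m$ binary digits. Call the query *safe* if $|\theta_j-q|\ge2^{-m}$.

Suppose a rational $y\in[-1,1]$ is known to satisfy $|X_j-y|\ge2^{-m}$. Computing $\Theta(y)$ to $m+O(1)$ digits gives a safe query that decides whether $X_j>y$. This uses the lower bound on $|\Theta'|$.

The machine compares $X_0$ with $1/(i+5/2)$ for $i=0,1,\dots$. The gap is always at least $1/(2(i+3)^2)$, and the answers determine $n$.

The numbers $a_i=5^i\cos(i\alpha)$ satisfy $a_0=1$, $a_1=3$ and $a_{i+1}=6a_i-25a_{i-1}$. They are integers, and $a_i\equiv3\pmod5$ for $i\ge1$. The machine finds the integer
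$$(n+2)5^nX_1=\sum_{i=1}^n w_i5^{n-i}a_i$$
by binary search with half-integer thresholds. Its residue modulo $5$ gives $w_n$. Subtracting $w_na_n$ and dividing by $5$ gives the remaining bits in turn.

All this takes polynomial time and uses only safe queries. The machine then runs $\mathcal M$ on $w$. We implement it as a deterministic stack machine that never halts.

*Registers.* One register holds the state number, and one holds the guess. A stack with digits $d_1,d_2,\dots\in\{1,\dots,m_0\}$, listed from the top, is stored as $\sum_i d_i\beta^{1-i}$. The empty stack is stored as $0$ and has top digit $0$. Pushing $a$ is the map $y\mapsto a+y/\beta$, and popping the top digit $a$ is $y\mapsto\beta(y-a)$.

There are two more registers, $q'$ and $q$. The latter normally holds $3$. To prepare a query, the machine writes its digits on a stack and resets $q'$ to zero. It then transfers the digits $a$, least significant first, by $q'\mapsto a+q'/2$. Take $\beta=100h(m_0+1)$.

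*Stages.* Two consecutive stages implement a conditional. The first has the desired test and identity maps. The second has the two alternative maps and the test $1$.

List one conditional for each instruction. Its test is
$$\tfrac14-\sum_j(x^{(j)}-d^{(j)})^2,$$
where the sum runs over the state and stack registers, and $d^{(j)}$ is the state or top digit that the instruction requires. If the test is positive, the instruction's affine update is applied. Otherwise nothing changes.

A query instruction copies $q'$ to $q$ and enters the state for the answer "no". It is followed immediately by a conditional with test $\theta_j-q$. If that test is positive, the state is changed to the one for "yes". In both cases $q$ is reset to $3$.

Finally, replace the unused test of stage $N$ by the guess register. Each pass through the stages executes at least one instruction.

*Errors.* We argue by induction, assuming all previous signs are correct. A stack has height at most $k$ at step $k$. Exact pushes and pops preserve the product of its error with $\beta^{\text{height}}$. Its error is therefore at most $\sum_k\beta^k\beta^{-2k}=1/(\beta-1)$. The updates of the other registers do not enlarge existing errors, so the same bound holds for them.

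The state and stack registers are thus within Euclidean distance $1/10$ of the true state and top digits. Every instruction test and guess test has the correct sign and size at least $1/5$. The same is true of $\theta_j-q$ when no query is pending.

For an $m$-digit query, $q'$ was reset at a step $k_0\ge m$. The error in $q$ is at most $\sum_{k\ge k_0}\beta^{-2k}\le2^{-m-1}$. By safety, the test has the correct sign and size at least $2^{-m-1}$, which exceeds the required margin. All registers remain bounded. ∎

**Proof of Lemma C.2.** We use the following case of Theorem 4.1 of Pinkus (1999). If $\varphi$ is $C^1$ and not a polynomial, then networks with one hidden layer approximate any $C^1$ function, together with its first derivatives, uniformly on compact sets. Small perturbations make the weights rational. Sums of such networks are again such networks, so we build each term separately.

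*Linear terms.* Let $G(y,\cdot)$ be continuous and even in $y$. Approximate it within $\eta/2$ by a polynomial $G^\circ$ that is even in $y$. Choose a network $f$ whose $y$-derivative is within $\lambda\eta/2$ of that of $y(1+\lambda G^\circ)$. Then
$$\tfrac12\big(f(y,\cdot)-f(-y,\cdot)\big)=y\big(1+\lambda\hat G(y,\cdot)\big),$$
where $\hat G$ is analytic, even in $y$, and within $\eta$ of $G$.

For a clock, use this with $y=c_i$ and $G=G_i$. For a carrier, use $G=H_i^b$ and apply the *same* network to every coordinate $y$ of $u_i^b$. Since $y\hat G(y,\cdot)=y\hat G(0,\cdot)+O(|y|^3)$, all coordinates receive the same scalar multiplier, up to the stated cubic error.

*Cubic terms.* Taylor's theorem gives
$$\varphi(y+2\ell)-\varphi(y-2\ell)-2\varphi(y+\ell)+2\varphi(y-\ell)=2\varphi'''(y)\,\ell^3+O(|\ell|^5).$$
Cubes of rational linear forms span the rational cubic forms. Taking $y=\gamma$ therefore realizes any rational cubic form times $2|\varphi'''(\gamma)|$. Taking $y=\gamma+\gamma'\zeta_j$ supplies the additional factor $\theta(\zeta_j)$. This realizes $S_i$ and $P_i^\pm$ with $\kappa=2|\varphi'''(\gamma)|/\lambda$.

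The component $\Phi_v$ needs only uniform approximation of a continuous function. ∎

**Proof of Lemma C.3.** Renumber the stages so that $k=1$. Count steps and slow time from the checkpoint, keeping the original step sizes. Put $\hat x=(1,x,r)$. Let $\tau$ be the first step with $|c_1|>1/4$, and let $t^*$ be the first step with $s(t^*)\ge s(\tau)+R$.

Say that a variable has *rate* $g$ if the linear term of its update multiplies it by $\exp(h_t(g\pm2\eta))$. Since $h_t\le\lambda$, the coefficients $G_i$ and $H_i^\pm$ are rates in this sense. Call the other terms of $F+e_t$ the variable's *forcing*.

The bound $|v|\le5/4$ is preserved by the form of $F_v$. We prove by induction, up to step $t^*$, that
$$|c_0|,|c_1|\le\tfrac54,\qquad |u_1^b|\le r^{1.9},\qquad\text{all other clocks and carriers are at most }r^4.\tag{6}$$
Each estimate below for a given step uses (6) only at earlier steps.

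Under (6), the forcing of the stage-$2$ variables is $O(r^{5.7})$. The forcing of $u_1^b$ is $O(|u_1^b|^3+r^{12})$. All other forcings are $O(r^{12})$.

*Step 1: the clocks.* A clock with $I_i=1$ and size in $[1/2,5/4]$ keeps its sign and stays in that range. Whatever $I_i$ is, a clock cannot grow past $5/4$.

Before $\tau$, we have $I_0=I_1=1$. So $b\,c_0\ge1/2$, and $b'c_1$ grows at rate $1$. Its forcing is $O(r^6)$ relative to its size, which is absorbed by the slack in the rate. Hence
$$3R\le s(\tau)\le7R.$$

From $\tau$ on, $c_1$ keeps $I_1=1$ by itself. It passes $1/3$, which makes $I_0=0$, and then passes $1/2$. Meanwhile $|c_0|$ falls below $1/4$ without changing sign, and it stays below $1/4$ afterwards. All this happens within two units of slow time after $\tau$, a period we call the *handover*.

During the handover, all rates lie in $[-6,1]$. Outside it, the rates are as follows.

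| Variable | Before $\tau$ | After the handover |
|---|---|---|
| $u_1^b$ | $1$ | $-6$ |
| $c_2$ and $u_2^{b'}$ | $-6$ | $1$ |

After the handover, $c_0$ has rate $-6$, so $c_0(t^*)=O(r^{5.9})$. This proves the claims about signs and about the length of the round.

*Step 2: idle variables.* Every clock and carrier other than $c_0,c_1,c_2,u_1^b,u_2^{b'}$ has rate $-6$ throughout. Its forcing is $O(r^{5.7})$. It therefore stays below $r^4$, and is $O(r^{5.7})$ from $\tau$ on.

The same reasoning applies to $c_2$ and $u_2^{b'}$ up to step $\tau$. Afterwards they are $O(r^{5.7}e^{(1+2\eta)R})$, which is below $r^4$.

*Step 3: the active carrier.* Let $\mu_t$ be $\mu$ times the product of the multipliers of $u_1^b$ before step $t$. Put $M=\mu_\tau$.

Up to $\tau$, both $\mu_t$ and $|c_1|$ have rate $1$. Their ratio changes by a factor of at most $e^{28\eta R}$ in either direction. Consequently,
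$$r^{2.02}\le M\le r^{1.98},$$
and $\mu_t\le r^{1.98}$ for $t\le\tau$. By the table, $\mu_t=O(M)$ throughout, $\mu_t\asymp M$ during the handover, and $\mu_{t^*}=O(Mr^{5.9})$.

Until the handover ends, $\mu_t$ is at least a constant times $r^{8.01}$. In one step, $u_1^b/\mu_t$ therefore changes by
$$h_t\,O\big(r^{3.8}\,|u_1^b|/\mu_t+r^{3.99}\big).$$
Over slow time $O(R)$, these changes sum to $O(r^{3.7})$. Thus $u_1^b=\mu_t\hat x+O(r^{5.6})$.

After the handover, this error contracts and has forcing $O(r^{5.7})$, so the estimate persists. This completes the proof of (6) and shows that $u_1^b(t^*)=O(r^{5.6})$. Adding the idle carrier of stage $1$, we obtain
$$u_1(t)=\mu_t\hat x+O(r^4)\qquad(t\le t^*).\tag{7}$$

*Step 4: the forcing of stage 2.* By (7), $|u_1|=O(M)$. The last coordinate of $u_1$ is $\mu_tr+O(r^4)$. It is $O(Mr)$ throughout, and is $\asymp Mr$ during the handover.

Put $\hat x'=(1,A_2^{b'}(x),r/B)$. Substituting (7) into the cubic maps shows that the forcings of $c_2$ and $u_2^{b'}$ are, respectively,
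$$M^3\big(f_t\,Q_2(x)+O(r^{1.9})\big),\qquad M^3r^2\big(f'_t\,\hat x'+O(r^{1.9})\big).\tag{8}$$
Here $f_t$ and $f'_t$ are nonnegative, bounded, and $\asymp1$ during the handover.

To check the error terms, divide each by the prefactor in (8):

- the error in (7) contributes $O(r^4/M)$;
- the fifth-order terms contribute $O(M^2/r^2)$;
- the error in $\zeta_t$ contributes $O(r^2)$;
- $e_t$ and the cubic term in $u_2^{b'}$ contribute $O(r^{10}/M^3)$.

Each of these is $O(r^{1.9})$.

*Step 5: the next checkpoint.* Let $y$ be $c_2$ or $u_2^{b'}$, and let $\Gamma_y$ be the product of its multipliers from step $\tau$ to step $t^*-1$. Then $\Gamma_y\asymp r^{-1\pm2\eta}$. Solving the linear recurrence gives
$$y(t^*)=\Gamma_y\Big(O(r^{19})+\sum_{t<t^*}h_t\,g_t\cdot\text{forcing}_t\Big).$$
The first term is the old content of $y$, which decayed for slow time at least $3R$ before $\tau$.

By the table, the weights $g_t$ are positive, are $\asymp1$ during the handover, and are $O(e^{-|s(t)-s(\tau)|/2})$ everywhere. In particular, $\sum_t h_tg_t=O(1)$. Now (8) gives
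$$c_2(t^*)=\nu_*\big(Q_2(x)+O(r^{1.9})\big),\qquad u_2^{b'}(t^*)=\mu_*\big(\hat x'+O(r^{1.9})\big),$$
where
$$\nu_*\asymp M^3r^{-1\pm2\eta},\qquad \mu_*\asymp M^3r^{1\pm2\eta}.$$

Dividing the carrier by its first coordinate gives $x'$ and $r'$ with the claimed accuracy. Since $|Q_2(x)|\ge r^{0.001}$, the clock $c_2$ has the sign of $Q_2(x)$.

For small $r$, the size of $c_2$ lies between $r^{5.1}$ and $r^{4.9}$. The ratio of the carrier's first coordinate to $|c_2|$ lies between $r^{2.005}$ and $r^{1.995}$. Also $b'c_1\in[1/2,5/4]$, and every other clock and carrier is $O(r^{5.6})$. Since $r'\asymp r$, the state at $t^*$ is the required checkpoint. ∎

## D Limitations of Noisy Softmax Transformers

### D.1 Proof of Theorem 4.2

Since $\operatorname{pos}$ is bounded, all queries, keys and values lie in a fixed cube $[-C,C]^d$. For a measure $\pi$ of mass at most one on key–value pairs, define
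$$E_\pi(\mathbf q)=\int e^{\langle\mathbf q,\mathbf k\rangle}(1,\mathbf v)\,d\pi(\mathbf k,\mathbf v).$$
When $\pi$ is the empirical distribution, softmax attention equals the last $d$ components of $E_\pi(\mathbf q)$ divided by the first. That denominator is at least $e^{-dC^2}$.

**Lemma D.1.** *For each $m\ge1$, a summary of $O(m^{d+1})$ bits determines $E_\pi$ on the cube within $O(2^{-m})$. It consists of rounded moments of $\pi$.*

For $x\in\{0,1\}^n$, run the encoder on $\#xx\$$. Split the positions into two halves, giving each position mass $1/(2n+2)$. The *signature* of $x$ lists the summaries of both halves, for every encoder layer and for $(\mathbf K^e,\mathbf V^e)$. It has $O(m^{d+1})$ bits.

Suppose that distinct $x,x'$ have the same signature. We claim that on input $xx'$, at every layer, the vectors in the first half are within $O(2^{-m})$ of those on $xx$. Likewise, the vectors in the second half are within $O(2^{-m})$ of those on $x'x'$.

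The claim is exact for the embeddings. Assume it for the input to some layer. Then the two halves contribute to $E_\pi$ within $O(2^{-m})$ of the corresponding halves on $xx$ and $x'x'$. Because the signatures agree, the total $E_\pi$ is within $O(2^{-m})$ of its value on either of those inputs. The remaining operations are Lipschitz, which proves the claim for the next layer.

The same argument shows that the decoder–encoder attention maps on $xx$ and $xx'$ differ uniformly by $O(2^{-m})$. Two Gaussians of covariance $\sigma^2I$ whose means are this close have total variation distance $O(2^{-m})$. We can therefore couple the two decoders to agree for $D=D(2n)$ steps, except with probability $O(D2^{-m})$.

For $m=\lceil\log_2D\rceil+O(1)$, this probability is below $1-2\varepsilon$. That is impossible, because $xx\in\mathrm{COPY}$ and $xx'\notin\mathrm{COPY}$. So all $2^n$ signatures are distinct, and $n=O(m^{d+1})$. ∎

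### D.2 Proof of Theorem 4.3

Take $m=\lceil\log_2(t+1)\rceil+O(1)$. Compute the encoder output within $2^{-m}$, which takes time polynomial in $n$ and $m$. Then simulate the decoder with random bits, rounding each noisy vector to $O(m)$ bits.

The simulation does not store past vectors. For each layer, it maintains the sums over past positions of the monomials in the proof of Lemma D.1. These take $m^{O(1)}$ bits and determine self-attention within $O(2^{-m})$.

We couple the simulation to the true decoder, one block at a time. Suppose every simulated vector so far is within $2^{-m}$ of the true one. Then the next arguments of $\mathcal N$ differ by $O(2^{-m})$. The two Gaussian vectors can be coupled to agree, except with probability $O(2^{-m})$.

The simulator samples its Gaussian accurately enough to restore the bound $2^{-m}$ after clipping and rounding, again except with probability $O(2^{-m})$. Errors thus do not accumulate. The total failure probability is $O(t2^{-m})$, which can be made an arbitrarily small constant.

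The simulation uses space $(n+m)^{O(1)}$ and time $t\,(n+m)^{O(1)}$. Its expected output can be approximated deterministically in space $(n+m)^{O(1)}$, by recursively squaring its transition matrix (Borodin et al., 1983). ∎

### D.3 Technical Lemmas

**Proof of Lemma D.1.** On $[-dC^2,dC^2]$, the Taylor polynomial of the exponential of some degree $m'=O(m)$ has error at most $2^{-m}$. Hence, with multi-indices $\mathbf j$,
$$E_\pi(\mathbf q)=\sum_{|\mathbf j|\le m'}\frac{\mathbf q^{\mathbf j}}{\mathbf j!}\int\mathbf k^{\mathbf j}(1,\mathbf v)\,d\pi+O(2^{-m}).$$
There are $O(m^d)$ moments, each of size $2^{O(m)}$. The absolute values of their coefficients sum to at most $e^{dC}$. Rounding each moment to a multiple of $2^{-m}$ therefore takes $O(m)$ bits per moment and adds error $O(2^{-m})$. ∎
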